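\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof that Socially Intelligent Agents Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that interacts with strangers should learn to respond well to any of them, without losing the ability to cooperate with its own kind. Loftin, \c{C}elikok and Oliehoek call such agents \emph{socially intelligent}. Their main result is that one can be built around any Pareto optimal Nash equilibrium, for each of two notions of regret. We give a single short proof for both notions, with error bounds at least as good as theirs. Our agent follows the equilibrium until it falls behind a learner that it simulates in the background, and from then on follows that learner. This changes the original switching rules, which we show by example do not achieve the intended bounds.
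\end{abstract}

\section{Introduction}
\label{sec:intro}

An autonomous agent rarely knows in advance whether its partner shares its conventions. If the partner does, following the convention lets both do well. If not, the agent must notice this and start to learn. Loftin, \c{C}elikok and Oliehoek~\cite{source} formalize these demands in repeated bimatrix games. An agent is \emph{socially intelligent} (SI) if it has low regret against every partner, and in self-play does nearly as well as some Pareto optimal Nash equilibrium. Their main result~\cite[Theorems 4.3 and 4.4]{source} gives SI agents, with explicit finite-horizon bounds, for stochastic and for external regret. It uses two switching rules, an inductive comparison of the two regrets, and a bound on external regret that must hold for all actions and all stages at once.

In this work we obtain both theorems from one rule and one lemma (Section~\ref{sec:si} and Appendix~\ref{apx:lemma}). Our agent compares itself only with the learner to which it might switch, a test that Easley, Kolumbus and Tardos~\cite{easley} have used in asset markets. A learner, unlike the best action in hindsight, has no expected advantage over an equilibrium strategy while the partner keeps to the equilibrium, so no maximum over actions needs to be controlled. Its lead also freezes when the agent switches, so no maximum over stages needs to be controlled either. We use only two textbook facts, the Azuma--Hoeffding inequality and the regret bound for multiplicative weights, both of which the original argument also uses.

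We keep the model, the arbitrary convention, the fallback learners and the error bounds of~\cite{source}, but not the switching rules. Some change is unavoidable, because both of the original agents can fail (Section~\ref{sec:discussion}). The examples that show this play no part in our proof.

\section{Preliminaries}
\label{sec:prelim}

Two players, each with action set $[N]$, play a matrix game for $T$ stages. The game depends on a commonly known type $\theta\in\Theta$. All definitions below are required to hold for every type, and all arguments treat one type at a time, so we omit $\theta$. We write $G_i(x,y)\in[0,1]$ for the expected payoff of player $i$ when it plays $x$ and its partner $-i$ plays $y$, where $x$ and $y$ are actions or mixed strategies.

An \emph{agent} specifies, for each role $i$ and each history $h_{t-1}$ of past action pairs, a mixed strategy $s^i_t$. The actions $a^i_t\sim s^i_t$ are drawn independently given $h_{t-1}$, and are then observed by both players. The average payoff of player $i$ is $p_i(h_T)=\frac1T\sum_{t=1}^T G_i(a^i_t,a^{-i}_t)$. Throughout, $\delta\in(0,1)$ is a failure probability.

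We use the Azuma--Hoeffding inequality in the following form~\cite[Lemma A.7]{cbl}. Let $X_1,\dots,X_T$ be adapted to a filtration $(\mathcal F_t)$. If, given $\mathcal F_{t-1}$, each $X_t$ has mean at most $0$ and lies in an interval of length $c$, then
\begin{equation}
\label{eq:azuma}
\Pr\Big[\sum_{t=1}^T X_t\ge u\Big]\le \exp\Big(-\frac{2u^2}{c^2T}\Big)\qquad\text{for all } u>0.
\end{equation}

\section{Consistency and Compatibility}
\label{sec:criteria}

This section recalls the two criteria of~\cite{source}. The first concerns play against an arbitrary partner, and the second concerns play between like-minded agents.

\subsection{Consistent Agents}

By a \emph{learner} we mean a rule $x$ that recommends a mixed strategy $x^i_t$ as a function of the partner's past actions $a^{-i}_1,\dots,a^{-i}_{t-1}$ alone. Its recommendations can be computed whether or not they are followed. The regret of player $i$ relative to $x$ is
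\[
R^x_i=\sum_{t=1}^T\big\{G_i(x^i_t,a^{-i}_t)-G_i(a^i_t,a^{-i}_t)\big\}.
\]
Let $S^i_t(k)=\sum_{r\le t}G_i(k,a^{-i}_r)$ be the cumulative payoff of action $k$. We need two learners. \emph{Fictitious play} (fp) recommends the uniform distribution on the maximizers of $S^i_{t-1}$. \emph{Multiplicative weights} (mw)~\cite{freund} gives action $k$ probability proportional to $\exp(\eta S^i_{t-1}(k))$, where $\eta=\sqrt{8(\ln N)/T}$.

The \emph{stochastic regret} is $R^{\mathrm{sto}}_i=R^{\mathrm{fp}}_i$, and the \emph{external regret} is $R^{\mathrm{ext}}_i=\max_k S^i_T(k)-Tp_i(h_T)$. On every sequence of partner actions, the recommendations of mw earn at least $\max_k S^i_T(k)-\sqrt{(T/2)\ln N}$ in total~\cite[Theorem 2.2]{cbl}. Equivalently, on every history,
\begin{equation}
\label{eq:mw}
R^{\mathrm{ext}}_i\le R^{\mathrm{mw}}_i+\sqrt{\tfrac T2\ln N}.
\end{equation}

\begin{definition}[Consistency]
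An agent is $(\delta,\epsilon,T)$-\emph{stochastically consistent} if, in each role $i$ and against every partner, $R^{\mathrm{sto}}_i\le\epsilon T$ with probability at least $1-\delta$. It is $(\delta,\epsilon,T)$-\emph{adversarially consistent} if the same holds for $R^{\mathrm{ext}}_i$.
\end{definition}

\subsection{Compatible Agents}

A Nash equilibrium of the stage game is \emph{Pareto optimal} (a PONE) if no other Nash equilibrium pays both players strictly more.

\begin{definition}[Compatibility]
Two agents are $(\delta,\epsilon,T)$-\emph{compatible} if, when they are paired, with probability at least $1-\delta$ some PONE $\sigma$ satisfies $p_i(h_T)\ge G_i(\sigma_i,\sigma_{-i})-\epsilon$ for both $i=1$ and $i=2$.
\end{definition}

In~\cite{source} the inequality is required for only one of the players. We prove the stronger version above, which is the one adopted in~\cite{followup}.

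\section{Socially Intelligent Agents}
\label{sec:si}

Social intelligence asks for both criteria at once.

\begin{definition}
An agent is stochastically (or adversarially) $(\delta,\epsilon,T)$-\emph{socially intelligent} if it is $(\delta,\epsilon,T)$-stochastically (or adversarially) consistent, and is $(\delta,\epsilon,T)$-compatible with itself.
\end{definition}

Fix any \emph{convention}, that is, a choice of PONE $\sigma=\langle\sigma_1,\sigma_2\rangle$ for each type. Given a learner $x$ and a threshold $\tau>0$, the \emph{fallback agent} $\pi^{x,\tau}$ tracks the learner's \emph{lead} $D^i_t$, starting from $D^i_0=0$, and plays as follows:
\begin{equation}
\label{eq:agent}
s^i_t=\begin{cases}\sigma_i&\text{if }D^i_{t-1}\le\tau,\\ x^i_t&\text{otherwise,}\end{cases}
\qquad\quad
D^i_t=D^i_{t-1}+G_i(x^i_t,a^{-i}_t)-G_i(s^i_t,a^{-i}_t).
\end{equation}
Once the lead exceeds $\tau$ we have $s^i_t=x^i_t$, and \emph{the lead never changes again}. Since it rises by at most $1$ per stage, $D^i_T\le\tau+1$ on every history.

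The difference $R^x_i-D^i_T$ is the sum of the terms $G_i(s^i_t,a^{-i}_t)-G_i(a^i_t,a^{-i}_t)$. Given $h_{t-1}$ and $a^{-i}_t$, each term has mean zero and lies in an interval of length $1$. By~\eqref{eq:azuma}, against any partner,
\begin{equation}
\label{eq:safe}
R^x_i\le\tau+1+\sqrt{\tfrac T2\ln\tfrac1\delta}\qquad\text{with probability at least }1-\delta.
\end{equation}
This will give consistency. Compatibility comes from the following lemma.

\begin{lemma}
\label{lem:main}
If $\tau\ge\sqrt{2T\ln(2/\delta)}$, then for any learners $x$ and $y$ the agents $\pi^{x,\tau}$ and $\pi^{y,\tau}$ are $(\delta,\tau/T,T)$-compatible.
\end{lemma}

The reason is that $\sigma_i$ is a best response to $\sigma_{-i}$, so the lead is a supermartingale when the partner follows the convention. Appendix~\ref{apx:lemma} gives the proof, which consists of two more applications of~\eqref{eq:azuma}. It remains only to choose the learner.

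\subsection{Stochastic Social Intelligence}

For stochastic regret the learner is fictitious play.

\begin{theorem}
\label{thm:sto}
Let $\epsilon_0\ge\frac32\sqrt{\frac2T\ln\frac2\delta}$ and $\epsilon=\epsilon_0+\frac1T$. For $\tau=\frac23\epsilon_0T$, the agent $\pi^{\mathrm{fp},\tau}$ is stochastically $(\delta,\epsilon,T)$-socially intelligent.
\end{theorem}

\begin{proof}
We have $\sqrt{2T\ln(2/\delta)}\le\tau\le\epsilon T$, so Lemma~\ref{lem:main} gives compatibility. The square root in~\eqref{eq:safe} is at most $\tau/2$, so $R^{\mathrm{sto}}_i\le\frac32\tau+1=\epsilon T$ with probability at least $1-\delta$.
\end{proof}

This includes the whole range $\epsilon_0\ge2\sqrt{(2/T)\ln(4/\delta)}$ of~\cite[Theorem 4.3]{source}.

\subsection{Adversarial Social Intelligence}
\label{sec:adv}

For external regret the learner is multiplicative weights.

\begin{theorem}
\label{thm:adv}
Let $\epsilon_0\ge\sqrt{\frac2T\ln\frac2\delta}$ and
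\[
\epsilon=\epsilon_0+\sqrt{\frac{\ln N}{2T}}+\frac1T+\sqrt{\frac{\ln(1/\delta)}{2T}}.
\]
For $\tau=\epsilon_0T$, the agent $\pi^{\mathrm{mw},\tau}$ is adversarially $(\delta,\epsilon,T)$-socially intelligent.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:main} gives compatibility as before. Together, \eqref{eq:mw} and~\eqref{eq:safe} give $R^{\mathrm{ext}}_i\le\epsilon T$ with probability at least $1-\delta$.
\end{proof}

The statement of~\cite[Theorem 4.4]{source} has two apparent misprints, and our agent meets its guarantee with or without them. First, the last term of $\epsilon$ is printed as $\sqrt{(T/2)\ln(1/\delta)}$, which is $T$ times ours. Second, the statement says ``stochastically'' where its proof concludes ``adversarially''. The latter is the stronger property. Indeed, the stage-$t$ recommendation of fictitious play attains $\max_kS^i_{t-1}(k)$, so its stage-$t$ payoff is at most $\max_kS^i_t(k)-\max_kS^i_{t-1}(k)$. Summing over $t$ gives $R^{\mathrm{sto}}_i\le R^{\mathrm{ext}}_i$, which is~\cite[Lemma 3.3]{source}.

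\section{Discussion}
\label{sec:discussion}

We now explain why the switching rules had to change. The original stochastic agent leaves the convention for fictitious play once its realized stochastic regret reaches $\epsilon_0T$. The original adversarial agent leaves it for multiplicative weights once its expected external regret,
\[
\max_kS^i_t(k)-\sum_{r\le t}G_i(s^i_r,a^{-i}_r),
\]
exceeds $\epsilon_0T$.\footnote{We read the multiplicative weights update of~\cite{source} with the standard sign and learning rate, as required by the regret bound cited there. Our example applies whether or not the weights are reset at the switch.} The following is proved in Appendix~\ref{apx:examples}.

\begin{proposition}
\label{prop:examples}
Fix $\delta\in(0,1)$. For each statement below, there are a game and a convention for which it holds for all large $T$.
\begin{enumerate}
\item[(a)] With $\epsilon_0=2\sqrt{(2/T)\ln(4/\delta)}$, the original stochastic agent is not $(\delta,\epsilon_0+\frac1T,T)$-stochastically consistent.
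\item[(b)] With $\epsilon_0=\sqrt{(2/T)\ln(2/\delta)}$, the original adversarial agent is not $(\delta,\frac1{10},T)$-compatible with itself, even in the one-player sense of~\cite{source}.
\end{enumerate}
\end{proposition}

The first failure is minor. Random tie-breaking creates regret after the switch, and the original threshold leaves no room for it. The second comes from~\cite[Lemma 4.2]{source}, which bounds the external regret of equilibrium play independently of $N$. Its proof replaces the partner's realized actions by their distribution inside the maximum over actions. When there are many actions, however, one of them is likely to look good in hindsight by chance. A union bound would repair the lemma, at the price of raising the threshold to $\sqrt{2T\ln(2N/\delta)}$. Rule~\eqref{eq:agent} keeps the original threshold, because $N$ enters only through~\eqref{eq:mw}.

Lemma~\ref{lem:main} also allows the two players to use different learners. For a fixed convention and the threshold of Theorem~\ref{thm:adv}, all fallback agents whose learners satisfy the bound~\eqref{eq:mw} are therefore consistent and pairwise compatible. In the terminology of~\cite{source}, they form a socially intelligent \emph{class}.

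\section{Related Work}
\label{sec:related}

The model, and the plan of following a convention with a learner in reserve, come from~\cite{source}, which builds on the criteria of Powers and Shoham~\cite{powers}. The stochastic agent of~\cite{source} already measures itself against its own fallback learner, and rule~\eqref{eq:agent} extends that choice to every learner. The later preprint~\cite{followup} treats private types using the original lemma and the original adversarial test.

The closest precedent for our rule is that of Easley, Kolumbus and Tardos~\cite[Theorem 7.3]{easley}, whose investor follows a Bayesian strategy until it trails a no-regret algorithm simulated in parallel. A single switch to a worst-case learner also appears in~\cite{smart}, and supermartingale tests for deviations in repeated games appear in~\cite{gauthier,capitaine}. Freezing a process at a threshold is the classical route to maximal inequalities. Our contribution is to show that these devices give both SI theorems at once, with no loss in the constants.

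Another line of work steers no-regret learners to a prescribed equilibrium by having them follow a schedule until someone departs from it~\cite{monnot,brown,maiti,piliouras}. These results cover correlated notions of equilibrium as well, but they are asymptotic. The simplest version cycles through a list of pure action pairs. It needs rational probabilities or an approximation step, and its error depends on the length of the cycle, so it does not directly give bounds that are uniform over games, as those above are.

\section{Conclusions}

We have shown that socially intelligent agents exist for every convention, within the error bounds of~\cite{source}, by one argument for both notions of regret. Compatibility uses only the best-response property of the convention, and consistency is inherited from the learner. Our threshold depends on the horizon $T$, and we have not tried to optimize the constants. Future work could determine the best achievable tradeoff between the two criteria, particularly when the horizon is unknown.

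\begin{thebibliography}{99}

\bibitem{smart} S.~Banerjee, A.~Bhatt and C.~L.~Yu. The SMART approach to instance-optimal online learning. arXiv:2402.17720, 2024.

\bibitem{brown} W.~Brown, J.~Schneider and K.~Vodrahalli. Is learning in games good for the learners? arXiv:2305.19496, 2023.

\bibitem{capitaine} A.~Capitaine, A.~Scheid, E.~Boursier, A.~Durmus and M.~I.~Jordan. Test-then-punish: a statistical approach to repeated games. arXiv:2603.05619, 2026.

\bibitem{cbl} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{easley} D.~Easley, Y.~Kolumbus and \'E.~Tardos. Markets with heterogeneous agents: dynamics and survival of Bayesian vs.\ no-regret learners. arXiv:2502.08597. An earlier version appeared in EC 2025.

\bibitem{freund} Y.~Freund and R.~E.~Schapire. Adaptive game playing using multiplicative weights. \emph{Games and Economic Behavior} 29:79--103, 1999.

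\bibitem{gauthier} E.~Gauthier, F.~Bach and M.~I.~Jordan. Anytime detection of strategic deviations in multi-agent systems. arXiv:2601.05427, 2026.

\bibitem{followup} R.~Loftin, S.~Bandyopadhyay and M.~M.~\c{C}elikok. On the complexity of learning to cooperate with populations of socially rational agents. arXiv:2407.00419, 2024.

\bibitem{source} R.~Loftin, M.~M.~\c{C}elikok and F.~A.~Oliehoek. Towards a unifying model of rationality in multiagent systems. OptLearnMAS workshop, arXiv:2305.18071, 2023.

\bibitem{maiti} A.~Maiti, J.~Liu, K.~Jamieson and L.~J.~Ratliff. Revisiting the Bertrand paradox via equilibrium analysis of no-regret learners. arXiv:2602.21620, 2026.

\bibitem{monnot} B.~Monnot and G.~Piliouras. Limits and limitations of no-regret learning in games. \emph{The Knowledge Engineering Review} 32, 2017.

\bibitem{piliouras} G.~Piliouras, I.~Gemp, S.~Liu and L.~Marris. Paradoxes of game theoretic equilibria and price of anarchy. arXiv:2607.11752, 2026.

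\bibitem{powers} R.~Powers and Y.~Shoham. New criteria and a new algorithm for learning in multi-agent systems. \emph{Advances in Neural Information Processing Systems} 17, 2004.

\end{thebibliography}

\section*{Appendices}
\appendix

\section{Proof of Lemma~\ref{lem:main}}
\label{apx:lemma}

Let $q=\exp(-\tau^2/(2T))\le\delta/2$, and let $Q$ be the distribution on histories under which all actions are drawn independently from $\sigma$. The recursion~\eqref{eq:agent} defines $s^i_t$ and $D^i_t$ as functions of the actions of player $-i$ alone. The events $E_i=\{D^i_T\le\tau\}$, for $i=1,2$, are therefore independent under $Q$.

Each increment of $D^i$ lies in $[-1,1]$. Its conditional mean under $Q$ is at most $0$, because $s^i_t$ is either the learner's own recommendation or a best response to $\sigma_{-i}$. So~\eqref{eq:azuma} with $c=2$ gives $Q(E_i)\ge1-q$. Under $Q$ the stage payoffs of player $i$ are i.i.d.\ in $[0,1]$ with mean $v_i=G_i(\sigma_i,\sigma_{-i})$, so~\eqref{eq:azuma} with $c=1$ gives $Q[p_i(h_T)<v_i-\tau/T]\le q^4$. Since $q\le\frac12$, the histories in $E_1\cap E_2$ with $p_i(h_T)\ge v_i-\tau/T$ for both $i$ have total $Q$-probability at least
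\[
(1-q)^2-2q^4\ \ge\ 1-2q\ \ge\ 1-\delta.
\]
A lead that exceeds $\tau$ stays above $\tau$, so along each of these histories both agents prescribe $\sigma$ at every stage. Each of them thus has the same probability in actual play as under $Q$. \qed

\section{Proof of Proposition~\ref{prop:examples}}
\label{apx:examples}

\paragraph{Part (a).}
Let the actions be $A$ and $B$, let both players receive $1$ if their actions match and $0$ otherwise, and let $\sigma=\langle A,A\rangle$. Put $\epsilon=\epsilon_0+1/T$ and $m=\lceil\epsilon T\rceil=O(\sqrt T)$. The partner plays $B$ for $m$ stages and then $A$ for $m$ stages. Until the agent switches, its stochastic regret after $t\le m$ stages is $t-\frac12$, so the regret reaches $\epsilon T-1$ by stage $m$. It then stays constant through stage $2m$, since fictitious play meets no ties in stages $2,\dots,2m$.

The partner now alternates $A,B,A,B,\dots$. Before each $A$ the two actions are tied, so the regret moves by $\pm\frac12$ with equal probability. Before each $B$ there is no tie, so it does not move. As soon as the regret exceeds $\epsilon T$, the partner plays $A$ for all remaining stages, and there are no further ties. The final regret thus exceeds $\epsilon T$ whenever a simple random walk reaches $+3$ within $\lfloor T/2\rfloor-m$ steps. The probability of this tends to $1$.

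\paragraph{Part (b).}
Let $\tau=\epsilon_0T=\sqrt{2T\ln(2/\delta)}$ and $N=2^m+1$, with $m$ to be chosen. The actions of player 2 are the strings $b\in\{0,1\}^m$ and an exit action $e$. The actions of player 1 are a safe action $c$ and $2^{m-1}$ pairs of \emph{bets}. Each pair is assigned a coordinate $j\in[m]$, with every coordinate used, and its two bets pay $b_j$ and $1-b_j$ against $b$. The payoffs are
\[
\begin{array}{c|c|c|}
 & b & e\\ \hline
c & (1/2,\ 1) & (0,\ 1)\\ \hline
\text{bet} & (b_j\text{ or }1-b_j,\ 0) & (1/4,\ 1/2)\\ \hline
\end{array}
\]
If $e$ has positive probability, an even mixture of a pair of bets is strictly better than $c$. If bets have positive probability, $e$ is the unique best response. Every equilibrium therefore pays $(\frac14,\frac12)$ or $(\frac12,1)$. Let $\sigma$ be the equilibrium in which player 1 plays $c$ and player 2 plays a uniformly random string. Then $\sigma$ is a PONE, and every PONE pays $(\frac12,1)$. We follow self-play as $T\to\infty$.

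\emph{Player 1 switches early.} While player 1 plays $c$, player 2 has zero regret and keeps to $\sigma_2$. For player 1's regret to stay at most $\tau$ through stage $n=\lfloor T/2\rfloor$, each of the $m$ independent sums $\sum_{t\le n}(b_{t,j}-\frac12)$ must be at most $\tau$. By the central limit theorem, the probability that they all are tends to $\Phi\big(4\sqrt{\ln(2/\delta)}\big)^m$, where $\Phi$ is the standard normal distribution function. Fix $\delta'\in(\delta,1)$, and choose $m$ so that this limit is below $1-\delta'$. For large $T$, player 1 then switches by stage $n+1$ with probability at least $\delta'$.

\emph{Player 2 then exits.} Over any set of stages, one bet in each pair earns at least as much as $c$. After its switch, player 1 therefore bets with conditional probability at least $\frac12$ at every stage. Each bet increases the cumulative advantage of $e$ over every string by $\frac12$, and $c$ leaves this advantage unchanged. So player 2 switches after at most $2\tau+1$ bets. After $\lceil T^{2/3}\rceil$ further bets, it puts total probability at most $N\exp(-\eta T^{2/3}/2)=o(1)$ on strings at every remaining stage. Except with probability $o(1)$, all these bets occur within $4T^{2/3}$ stages of player 1's early switch.

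\emph{Both players lose.} Player 2 always gives all strings equal probability, so the conditional expected stage payoffs never exceed $(\frac12,1)$. On the event just described, they are at most $(\frac14+o(1),\frac34)$ during the last $T/2-o(T)$ stages. By~\eqref{eq:azuma}, with probability at least $\delta'-o(1)>\delta$ we have
\[
p_1(h_T)\le\tfrac38+o(1)\qquad\text{and}\qquad p_2(h_T)\le\tfrac78+o(1).
\]
For large $T$, both players then fall more than $\frac1{10}$ short of every PONE. \qed

\end{document}
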